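# Acceleration under Level-Set Similarity: Distributed Optimization of Linear Models with Arbitrary Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical risk minimization for linear models over a network with no server. The losses are finite and convex, and need not be smooth. We measure similarity between agents through function values. Suppose that, at each base point, every agent can build a symmetric region that contains the step to a solution and fits inside $\lambda$ times a level set of the second difference of the global loss. The regions must be sublevel sets of sums of convex ridge functions. Given $\lambda$ and exact local solves, our method reaches accuracy $\varepsilon$ in $O(D\lambda\log^4N\log(1/\varepsilon))$ rounds of one vector per edge. Here $D$ is the network diameter, and $N$ bounds the numbers of samples and of ridge functions. For $\mu$-strongly convex quadratics with $\beta$-similar Hessians, $\lambda=O(1+\sqrt{\beta/\mu})$, the known optimal rate. The theorem also applies where no finite $\beta$ exists. For example, it solves $\ell_1$ and $\ell_\infty$ regression to relative accuracy $\xi$ in $\tilde O(D\sigma/\xi)$ rounds, for arbitrary labels, when the local and global design norms agree up to distortion $\sigma$. For $\ell_\infty$ regression, every protocol with polynomial-length messages needs $\Omega(D/\xi)$ rounds, even with identical designs.

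## 1 INTRODUCTION

Consider $m\ge2$ agents on a fixed, connected, undirected graph, who want to solve

$$\min_{x\in\mathbb R^d}\ u(x)\triangleq f(x)+r(x),\qquad f\triangleq\frac1m\sum_{i=1}^m f_i,\qquad f_i(x)=\sum_{j=1}^n\ell_{ij}(a_{ij}^\top x).\tag{P}$$

Only agent $i$ knows the features $a_{ij}$ and the convex losses $\ell_{ij}$, which absorb labels and weights. All agents know the convex regularizer $r$. The cost of interest is the number of communication rounds.

**Similar Hessians:** Suppose that $f$ is smooth and $\mu$-strongly convex, and that $\|\nabla^2f_i-\nabla^2f\|\le\beta$ with $\beta>\mu$. Tian, Scutari, Cao and Gasnikov (2022) proved that $\tilde O\big(\sqrt{(\beta/\mu)/(1-\rho)}\,\log(1/\varepsilon)\big)$ rounds suffice, where $1-\rho$ is the spectral gap of the network. They also gave a matching lower bound for a class of gossip methods. Throughout, $\tilde O$ hides logarithmic factors.

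**What Hessians miss:** This description of similarity fails in three common situations.

- Absolute, quantile and hinge losses have kinks. Two samples from the same distribution generally have their kinks in different places, so no finite $\beta$ exists.
- Curvatures may agree up to a multiplicative factor while their difference is unbounded. Mirror descent then applies. But, as Tian et al. point out, it does not admit acceleration in general (Dragomir et al., 2022).
- Agents may have similar features and unrelated labels. In their nonquadratic experiments, Tian et al. estimate $\beta$ from feature covariances alone, and these do not control the Hessian discrepancy.

For quadratics, $\sqrt{\beta/\mu}$ can be read as a ratio of lengths. Up to a constant, it is the factor by which a global ellipsoid must be dilated to contain a local one. Dilation makes sense for any convex level set, which raises a question.

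> Does the dilation between local and global level sets govern the number of rounds, even when the losses have no derivatives and the level sets are far from ellipsoids?

**Table 1.** Rounds divided by $D$, omitting logarithms. Section 4 gives the full assumptions.

| Setting | This paper | For comparison |
|---|---|---|
| $\beta$-similar, $\mu$-strongly convex quadratics | $1+\sqrt{\beta/\mu}$ | the same (Tian et al.) |
| $G$-Lipschitz loss, i.i.d. data with $\lVert a\rVert\le1$, $\mu$-strongly convex $r$, $c$-doubling population risk | $c\big(1+\frac{Gd}{n\sqrt{\mu\varepsilon}}\big)$ | $G/\sqrt{\mu\varepsilon}$ without similarity |
| $\ell_1$ regression, design distortion $\sigma$, relative accuracy $\xi$ | $\sigma/\xi$ | $\sigma^2/\xi^2$ by mirror descent in a local norm |
| $\ell_\infty$ regression, same parameters | $\sigma/\xi$ | lower bound $1/\xi$ (Theorem 3) |
| $\ell_p$ regression, fixed $1<p<\infty$, relative condition number $\kappa$ | $\kappa^{1/\min\{p,2\}}$ | $\kappa$ by mirror descent |

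### 1.1 Contributions

For linear models and symmetric level sets, the answer is yes.

**(i) Similarity and algorithm design:** We define a similarity parameter $\lambda$ from second differences of function values. It involves no derivative and no choice of norm. We then give a deterministic primal–dual method in which each agent preconditions with its own data. The agents never exchange samples or descriptions of their geometry.

**(ii) Analysis:** The usual primal–dual analysis needs strongly convex regularizers. On cube-like sets these cost a power of the dimension. We replace them by a scalar penalty that can be attached to any even convex function and that controls the total squared movement of its argument. A random-sign identity then transfers this control from one agent's samples to the others'.

**(iii) Guarantees:** The method needs $O(D\lambda\log^4N\log(1/\varepsilon))$ rounds (Theorem 1). For Lipschitz problems on bounded domains, it also runs on gossip alone, with $D$ replaced by $\tilde O(1/\sqrt{1-\rho})$ (Theorem 2). All our upper bounds in Table 1 come from this one method. For protocols with polynomial-length messages, the worst-case dependence on $D\lambda$ cannot be improved beyond logarithmic factors (Theorem 3).

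These results have limits. They use the ridge structure in (P), known similarity constants and exact local solves. The numerical constants are large. For nonquadratic losses with similar Hessians, our bound contains an asymmetry constant that the bound of Tian et al. does not. Thus neither theorem contains the other.

### 1.2 Related Works

- **Methods that exploit similarity.** DANE (Shamir et al., 2014) and DiSCO (Zhang and Xiao, 2015) developed statistical preconditioning, and Arjevani and Shamir (2015) gave lower bounds. Kovalev et al. (2022) and Takezawa et al. (2025) reduced the local computation. Dvinskikh et al. (2026) allow a tunable geometry for differentiable losses. These upper bounds all rest on comparing derivatives.

- **Relative smoothness.** Mirror descent has a rate linear in the relative condition number (Lu et al., 2018). The accelerated variants of Hanzely et al. (2021) and Hendrikx et al. (2020) depend on a triangle-scaling property or on an additional gain factor.

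- **Nonsmooth distributed problems.** The rates of Scaman et al. (2018) and Lan et al. (2020) depend on Lipschitz constants in a shared norm and do not use similarity. Smoothing methods for quantile regression (Chen et al., 2019) target statistical accuracy under density assumptions. Methods that transmit sampled rows or sketches (Ghadiri et al., 2024) need no similarity, but their bounds are at least quadratic in $d$.

- **Non-Euclidean preconditioning.** Sherman (2017a) introduced preconditioning in general norms, with quadratic dependence on the condition number in $\ell_1$. Area convexity (Sherman, 2017b; Jambulapati and Tian, 2023) is the closest precedent for our inner loop. It attains rate $1/T$ for box–simplex games, using a regularizer built from the entries of the coupling matrix. No agent has all those entries here. Our outer loop follows iterative refinement (Adil et al., 2019; Jambulapati et al., 2024).

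- **Sources of the technique.** The extrapolation step is that of Chambolle and Pock (2011). Our penalty adapts the pathwise Doob and Burkholder–Davis–Gundy inequalities of Acciaio et al. (2013) and Beiglböck and Siorpaes (2015). Foster et al. (2018) turn such inequalities into online algorithms. We also borrow movement-based step sizes (Ene et al., 2021), quadratic smoothing near the origin (Bubeck et al., 2018), and the classical Marcinkiewicz–Zygmund use of random sums.

## 2 SETUP AND BACKGROUND

**Assumption 1.** Each $\ell_{ij}:\mathbb R\to\mathbb R$ is convex. The function $r$ is proper, closed and convex, and $u$ attains its minimum $u^\star$.

For a finite convex function $g$, define the second difference

$$\Phi_g(x;v)\triangleq g(x+v)+g(x-v)-2g(x).$$

It is even and convex in $v$, and vanishes at $v=0$. Hence $\Phi_g(x;v/s)\le\Phi_g(x;v)/s$ for $s\ge1$. If $x^\star$ is a minimizer and $v=x^\star-x$, convexity of $r$ gives

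$$\Phi_f(x+v/2;\,v/2)\le u(x)+u^\star-2u(x+v/2)\le u(x)-u^\star.\tag{1}$$

A *profile* is an even convex function $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$ and $\phi\not\equiv0$. A *local model* is a function

$$\psi_i(v)=\sum_j\phi_{ij}(\tilde a_{ij}^\top v),$$

where the $\phi_{ij}$ are profiles and the $\tilde a_{ij}$ span $\mathbb R^d$. Its sublevel sets are compact. The typical example is a rescaled $\Phi_{f_i}(x;\cdot)$, possibly plus a multiple of $\|v\|^2$. Let $N\ge mn$ also bound the number of terms in each model. In all our applications $N=mn+d$ suffices.

**Definition 1.** Let $u(x)-u^\star\le\Delta$, with $\Delta>0$, and let $\lambda\ge1$. The models $\psi_1,\dots,\psi_m$ are *$\lambda$-similar at $(x,\Delta)$* if, for some minimizer $x^\star$ and every $i$,

$$x^\star-x\ \in\ \{v:\psi_i(v)\le\Delta\}\ \subseteq\ \lambda\cdot\{v:\Phi_f(x;v)\le\Delta\}.\tag{2}$$

The membership in (2) takes the place of strong convexity. The inclusion takes the place of smoothness.

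**Assumption 2.** The agents know $\lambda$, a point $x^0$ and a bound $\Delta_0\ge u(x^0)-u^\star$. Whenever $\varepsilon\le\Delta\le\Delta_0$ and $u(x)-u^\star\le\Delta$, each agent can form a model from $(x,\Delta)$ and its own data, such that the models are $\lambda$-similar at $(x,\Delta)$.

As an example, take quadratics with Hessians $H_i$, average $H\succeq\mu I$, and $\|H_i-H\|\le\beta$. Then $\Phi_f(x;v)=v^\top Hv$ and $H\preceq H_i+\beta I\preceq(1+2\beta/\mu)H$. Also $\Phi_f(x;x^\star-x)\le2\Delta$. So (2) holds with

$$\psi_i(v)=\frac{v^\top(H_i+\beta I)v}{2+4\beta/\mu},\qquad\lambda=\sqrt{2+4\beta/\mu}.$$

**Network model:** In one round, each agent may send one vector of $\mathbb R^d$ to each neighbor. Our method communicates only to compute averages. An exact average takes at most $2D$ rounds along a breadth-first tree.

For gossip, let $W$ be a symmetric, doubly stochastic matrix supported on the graph, with $\rho=\|W-11^\top/m\|<1$. Chebyshev acceleration uses $M$ rounds to apply a matrix within $2e^{-M\sqrt{1-\rho}}$ of $11^\top/m$ in operator norm. In particular, $D=O(\log m/\sqrt{1-\rho})$.

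### 2.1 Lower Complexity Bounds

The lower bound of Tian et al. uses quadratics and a restricted oracle. Our algorithm also uses individual samples, so we give a bound that does not restrict local computation. On every graph, $\ell_\infty$ regression to relative accuracy $\xi$ needs $\Omega(D/\xi)$ rounds of polynomial-length messages, even if all agents have the same design matrix. Corollary 3 solves this problem through instances of (P) with $\lambda=\tilde O(1/\xi)$. Appendix A has the formal statement.

### 2.2 A Building Block: An Adaptive Scalar Penalty

Fix a profile $\phi$. For $w>0$, let $R(w)$ be the unique positive solution of $\phi(R)=w$, and put $H(w)=w/R(w)$. Both $R$ and $H$ are nondecreasing.

The penalty follows a scalar sequence $z^0=0,z^1,z^2,\dots$. It starts from $w^0=V^0=1/N$ and $s^0=0$. Once $z^t$ is chosen, it sets

$$w^t=\max\{V^{t-1},\phi(z^t)\},\qquad s^t=\frac{z^t}{R(w^t)},\qquad V^t=w^t\Big(1+\frac{(s^t-s^{t-1})^2}{8}\Big).\tag{3}$$

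We call $V^t$ the *budget*. Since $|s^t|\le1$, we have $V^t\le\frac32w^t$. Define

$$F^t(z^t)=H(w^t)s^t-H(w^{t-1})s^{t-1}+\frac{4(w^t-V^{t-1})}{z^t},\tag{4}$$

where the last term is zero if $w^t=V^{t-1}$.

With the past fixed, regard (4) as a function of $z=z^t$. Up to one additive constant, it equals $V^{t-1}z/R(V^{t-1})^2$ when $\phi(z)\le V^{t-1}$, and $(5\phi(z)-4V^{t-1})/z$ otherwise. So $F^t$ is continuous and nondecreasing. The *penalty* $P^t$ is an antiderivative of $F^t$. It is convex, continuously differentiable, and known before $z^t$ is chosen.

## 3 THE LEVEL-SET PRIMAL–DUAL METHOD

The method runs in stages, each with a base point $x$ and a level $\Delta$. Its parameters are

$$L=8\log(6N),\qquad\gamma=72\lambda L^4,\qquad T=\lceil27\gamma\rceil.$$

At the start of a stage, agent $i$ picks $g_{ij}\in\partial\ell_{ij}(a_{ij}^\top x)$, and the network computes $\bar g=\frac1m\sum_{i,j}g_{ij}a_{ij}$. Define

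$$h(v)=\frac{\bar g^\top v+r(x+v)-r(x)}{\Delta},\qquad e_{ij}(z)=\frac{\ell_{ij}(a_{ij}^\top x+z)-\ell_{ij}(a_{ij}^\top x)-g_{ij}z}{m\Delta},$$

$$\varphi_{ij}(z)=e_{ij}(z)+e_{ij}(-z),\qquad\chi_{ij}(\alpha)=\max\{\alpha z-\varphi_{ij}(z):\varphi_{ij}(z)\le1\}.$$

Samples with $e_{ij}\equiv0$ play no further role. For the others, $\varphi_{ij}$ and $\chi_{ij}$ are profiles. Since $\varphi_{ij}\ge e_{ij}\ge0$, the convex conjugate satisfies $e_{ij}^*\ge\chi_{ij}$ and $e_{ij}^*(0)=0$.

**Algorithm 1: $\mathrm{Stage}(x,\Delta)$**

Agent $i$ forms $\psi_i$. It attaches a penalty $P_{ij}$ with profile $\phi_{ij}(\cdot/L)/\Delta$ to each term of $\psi_i$, and a penalty $Q_{ij}$ with profile $\chi_{ij}(\cdot/L)$ to each sample. Set $v_i^0=0$, $\alpha_{ij}^0=0$ and $y^0=y^{-1}=0$.

For $t=1,\dots,T$:

**(S.1) Local primal step:**
$$v_i^t\in\operatorname*{argmin}_{\psi_i(v)\le\Delta}\ h(v)+\langle2y^{t-1}-y^{t-2},v\rangle+\gamma\sum_jP_{ij}^t(\tilde a_{ij}^\top v).$$

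**(S.2) Communication:** compute $\bar v^t=\frac1m\sum_iv_i^t$.

**(S.3) Local dual steps:**
$$\alpha_{ij}^t\in\operatorname*{argmin}_{\chi_{ij}(\alpha)\le2}\ e_{ij}^*(\alpha)-\alpha\,a_{ij}^\top\bar v^t+\gamma Q_{ij}^t(\alpha).$$

**(S.4) Communication:** compute $y^t=\sum_{i,j}\alpha_{ij}^ta_{ij}$. Update the penalties by (3), with $z^t=\tilde a_{ij}^\top v_i^t$ and $z^t=\alpha_{ij}^t$, respectively.

**Output:** $x+\frac1{2T}\sum_{t=1}^T\bar v^t$.

**Algorithm 2: outer loop**

For $k=0,1,\dots$, set $x^{k+1}=\mathrm{Stage}\big(x^k,(3/4)^k\Delta_0\big)$.

Every subproblem minimizes a closed convex function over a compact set, and the origin is feasible with finite value. So solutions exist. The dual subproblems are one-dimensional.

**Algorithm rationale:** A stage solves a saddle-point form of (P) to a constant fraction of the current gap. Each primal player works in the geometry of its own model. Each dual variable works in the geometry of its own loss.

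**Challenges:** The players interact through a sum of products of their increments. The standard analysis bounds each product separately, which is where it needs strong convexity. We bound the whole sum at once. For independent uniform signs $\zeta_t$ and any fixed vectors $p^t,q^t$,

$$\sum_t\langle p^t,q^t\rangle=\mathbb E\Big\langle\sum_t\zeta_tp^t,\ \sum_t\zeta_tq^t\Big\rangle.\tag{5}$$

The penalties keep both random sums within a polylogarithmic dilation of the relevant level sets, in mean square, however large $T$ is. Condition (2) then bounds the right side by $\tilde O(\lambda)$. The signs appear only in the proof.

### 3.1 Convergence Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $0<\varepsilon\le\Delta_0/2$. With exact averages, Algorithm 2 satisfies*

$$u(x^k)-u^\star\le(3/4)^k\Delta_0\qquad\text{for all }k\le\lceil\log_{4/3}(\Delta_0/\varepsilon)\rceil.$$

*Hence all agents hold the same $\varepsilon$-solution after*

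$$O\Big(D\,\lambda\,\log^4N\,\log\frac{\Delta_0}{\varepsilon}\Big)$$

*communication rounds.*

No Lipschitz constant or Euclidean condition number enters this bound except through $\lambda$, even inside a logarithm. With such constants available, gossip can replace the tree.

**Theorem 2.** *In the setting of Theorem 1, suppose also that $\operatorname{dom}r$ is compact with diameter at most $B$, and that $r$ is $G$-Lipschitz on it. Suppose $\sum_j\operatorname{Lip}(\ell_{ij})\|a_{ij}\|\le G$ for every $i$, and $\varepsilon\le GB$. Then Algorithm 2, with the rounding and projection described in Appendix C, finds an $\varepsilon$-solution in*

$$O\Big(\frac{\lambda}{\sqrt{1-\rho}}\,\log^4N\,\log\frac{mdGB}{\varepsilon}\,\log\frac{\Delta_0}{\varepsilon}\Big)$$

*gossip steps with $W$.*

## 4 APPLICATIONS

The agents are assumed to know the constants in each statement. The proofs are in Appendix D.

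**1) Similar function values.** Call $c\ge1$ an *asymmetry constant* of (P) if

$$\Phi_f\big(x;(x^\star-x)/c\big)\le\max\{u(x)-u^\star,\varepsilon\}\qquad\text{for all }x\in\operatorname{dom}r.$$

This is a property of the global problem, independent of how the data are split. Call a convex function $g$ *$c$-doubling*, with $c\ge1$, if

$$\Phi_g(x;v/c)\le\Phi_g(x+v/2;\,v/2)\qquad\text{whenever }x,\,x+v\in\operatorname{dom}r.$$

Quadratics are $2$-doubling. By (1), if $f$ is $c$-doubling then $c$ is an asymmetry constant.

**Corollary 1.** *Let Assumption 1 hold, with $u(x)-u^\star\ge\frac\mu2\|x-x^\star\|^2$ and asymmetry constant $c$. Let $\kappa\ge1$ and $\omega(v)=\beta\|v\|^2+\delta\|v\|+\varepsilon$, with $\beta,\delta\ge0$. Suppose that for all $i$, $x\in\operatorname{dom}r$ and $v\in\mathbb R^d$,*

$$\Phi_f(x;v)\le\kappa\,\Phi_{f_i}(x;v)+\omega(v),\qquad\Phi_{f_i}(x;v)\le\kappa\,\Phi_f(x;v)+\omega(v).\tag{6}$$

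*Then the models required by Assumption 2 exist with*

$$\lambda=20\kappa^2\Big(c+\sqrt{\frac\beta\mu}+\frac{\delta}{\sqrt{\mu\varepsilon}}\Big).$$

Hessian similarity on $\mathbb R^d$ gives (6) with $\kappa=1$ and $\delta=0$. Condition (6) then survives any perturbation of the $f_i$ by $\varepsilon/8$ in supremum norm. So an error of the order of the target accuracy does not accumulate, as it would in accelerated gradient methods with an inexact oracle (Devolder et al., 2014).

**2) Statistical similarity for nonsmooth losses.** Second differences are nonnegative, so they concentrate multiplicatively. The additive error is of order $d/n$, up to logarithms.

**Corollary 2.** *Let $f_i(x)=\frac1n\sum_j\ell(a_{ij}^\top x-b_{ij})$, with $\ell$ convex and $G$-Lipschitz. Let the pairs $(a_{ij},b_{ij})$ be i.i.d. with $\|a_{ij}\|\le1$, and let $r$ be proper, closed and $\mu$-strongly convex. Suppose that the population risk $F(x)=\mathbb E[\ell(a^\top x-b)-\ell(-b)]$ is $c$-doubling. With probability at least $1-\nu$, the models required by Assumption 2 exist with*

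$$\lambda=O\Big(c+c\,\frac{G\,(d\log(2n)+\log(m/\nu))}{n\sqrt{\mu\varepsilon}}\Big).$$

Consider quantile regression, for example. Suppose the density of $b$ given $a$ varies by at most a factor $\Gamma$ on an interval containing all $a^\top(x\pm v)$ with $x,x+v\in\operatorname{dom}r$. The relevant second differences of $F$ are then within a factor $\Gamma$ of one quadratic form, so $c=2\sqrt\Gamma$ works. The size of the density may depend arbitrarily on $a$.

**3) Similar designs, arbitrary labels.** Let $f_i(x)=\|A_ix-b_i\|_p^p$, with each $A_i$ of full column rank. Let $r$ be the indicator of a closed convex set. Put $\|v\|_A=(\frac1m\sum_i\|A_iv\|_p^p)^{1/p}$. The designs have *distortion* $\sigma=\sigma_1\sigma_2$ if

$$\|A_iv\|_p/\sigma_1\le\|v\|_A\le\sigma_2\|A_iv\|_p\qquad\text{for all }i,v.$$

For $p=\infty$, use $\|v\|_A=\max_i\|A_iv\|_\infty$ and the objective $\max_i\|A_ix-b_i\|_\infty$.

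**Corollary 3.** *In this setting, suppose the optimal value is positive, and a known feasible point is within a factor $\varrho$ of it. Let $0<\xi\le1$.*

*(a) For $1\le p<\infty$, a $(1+\xi)$-approximation takes $O(D\lambda\log^4N\log(2\varrho/\xi))$ rounds, where*

$$\lambda=\begin{cases}8\sigma\,\xi^{-1/p}\min\{1,\sqrt{\xi/(p-1)}\},&1\le p\le2,\\ 6p\,\sigma\,\xi^{1/p-1/2},&p\ge2.\end{cases}$$

*The minimum is $1$ when $p=1$.*

*(b) For $p=\infty$, it takes $\tilde O(D\sigma(1/\xi+\log\varrho))$ rounds.*

**4) Acceleration in the relative condition number.**

**Corollary 4.** *Let Assumption 1 hold with $f_i(x)=\|A_ix-b_i\|_p^p$, where $1<p<\infty$ and each $A_i$ has full column rank. Suppose $f-\kappa_1f_i$ and $\kappa_2f_i-f$ are convex for all $i$, with $\kappa_1>0$. For every $\varepsilon>0$, the models required by Assumption 2 exist with*

$$\lambda=O_p\big((\kappa_2/\kappa_1)^{1/\min\{p,2\}}\big).$$

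For $p\ge2$ this is the square root of the relative condition number, and it holds from the first stage.

## References

- Acciaio, Beiglböck, Penkner, Schachermayer, Temme (2013). A trajectorial interpretation of Doob's martingale inequalities. *Ann. Appl. Probab.*
- Adil, Kyng, Peng, Sachdeva (2019). Iterative refinement for $\ell_p$-norm regression. *SODA*.
- Arjevani, Shamir (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Beiglböck, Siorpaes (2015). Pathwise versions of the Burkholder–Davis–Gundy inequality. *Bernoulli*.
- Boucheron, Bousquet, Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*
- Bubeck, Cohen, Lee, Li (2018). An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. *STOC*.
- Chambolle, Pock (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*
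- Chen, Liu, Zhang (2019). Quantile regression under memory constraint. *Ann. Statist.*
- Devolder, Glineur, Nesterov (2014). First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*
- Dragomir, Taylor, d'Aspremont, Bolte (2022). Optimal complexity and certification of Bregman first-order methods. *Math. Program.*
- Dvinskikh, Novitskii, Obzherin, Gasnikov (2026). TIGER: tunable-geometry accelerated gradient sliding with adaptive safeguards under similarity. arXiv:2610.25504.
- Ene, Nguyen, Vladu (2021). Adaptive gradient methods for constrained convex optimization and variational inequalities. *AAAI*.
- Foster, Rakhlin, Sridharan (2018). Online learning: sufficient statistics and the Burkholder method. *COLT*.
- Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff, Ye (2024). Improving the bit complexity of communication for distributed convex optimization. *STOC*.
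- Hanzely, Richtárik, Xiao (2021). Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Comput. Optim. Appl.*
- Hendrikx, Xiao, Bubeck, Bach, Massoulié (2020). Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*.
- Jambulapati, Lee, Liu, Sidford (2024). Sparsifying generalized linear models. *STOC*.
- Jambulapati, Tian (2023). Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627.
- Kovalev, Beznosikov, Borodich, Gasnikov, Scutari (2022). Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136.
- Lan, Lee, Zhou (2020). Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.*
- Lu, Freund, Nesterov (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*
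- Nanongkai, Das Sarma, Pandurangan (2011). A tight unconditional lower bound on distributed random walk computation. *PODC*.
- Nisan, Wigderson (1993). Rounds in communication complexity revisited. *SIAM J. Comput.*
- Scaman, Bach, Bubeck, Lee, Massoulié (2018). Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*.
- Shamir, Srebro, Zhang (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- Sherman (2017a). Generalized preconditioning and undirected minimum-cost flow. *SODA*.
- Sherman (2017b). Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*.
- Takezawa, Jiang, Rodomanov, Stich (2025). Exploiting similarity for computation and communication-efficient decentralized optimization. *ICML*.
- Tian, Scutari, Cao, Gasnikov (2022). Acceleration in distributed optimization under similarity. *AISTATS*; arXiv:2110.12347.
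- Yehudayoff (2020). Pointer chasing via triangular discrimination. *Combin. Probab. Comput.*
- Zhang, Xiao (2015). DiSCO: distributed optimization for self-concordant empirical loss. *ICML*.

## APPENDIX A: LOWER COMPLEXITY BOUND

**Theorem 3.** *Fix a connected graph with $m\ge2$ nodes and diameter $D$, an accuracy $0<\xi\le1/100$ and a message length $\mathcal B\ge1$. There is a full-column-rank matrix $A$, with $d=O(\xi^{-3}\log(m\mathcal B/\xi))$ columns and $(m\mathcal B/\xi)^{O(1)}$ rows, for which the following holds.*

*All agents know $A$, and agent $i$ holds labels $b_i$ with entries in $\{-1,0,1,2\}$. A randomized protocol sends at most $\mathcal B$ bits per edge in each round. Suppose that, for all labels, each agent outputs with probability at least $2/3$ a $(1+\xi)$-approximate minimizer of $\max_i\|Ax-b_i\|_\infty$. Then the protocol uses at least $D/(25\xi)$ rounds.*

Since $d$ is logarithmic in $\mathcal B$, this covers messages of any polynomial length in $d$. The reduction from networks to pointer chasing follows Nanongkai et al. (2011).

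**Proof.** In pointer chasing, Alice holds $\pi_A:[q]\to[q]$ and Bob holds $\pi_B:[q]\to[q]$. Put $\pi_t=\pi_A$ for odd $t$ and $\pi_t=\pi_B$ for even $t$. Let $w_0=1$ and $w_t=\pi_t(w_{t-1})$.

We use the following result (Nisan and Wigderson, 1993; Yehudayoff, 2020). A public-coin protocol with at most $k-2$ messages that finds the parity of $w_k$ with error at most $1/3$ must send $\Omega(q/k^2)-O(k\log q)$ bits.

Take $k=\lfloor1/(5\xi)\rfloor-2\ge18$. Let $q$ be the least power of two above $C(m\mathcal B/\xi)^7$, for a large constant $C$.

*The instance.* Choose unit vectors $o_1,\dots,o_q$ in dimension $O(\xi^{-2}\log q)$ whose pairwise inner products are at most $\xi$ in absolute value. Normalized random sign vectors have this property. For $x=(x_0,\dots,x_k)$, write $p_{t,w}=\langle o_w,x_t\rangle$. The rows of $A$ and their labels are as follows.

- The form $p_{0,1}$ has label $2$ at every agent.
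- The forms $p_{k,w}$, for odd $w$, have label $-1$ at every agent.
- The forms $p_{t,w'}-p_{t-1,w}$, for all $t\in[k]$ and $w,w'\in[q]$, have default label $0$.

Place Alice and Bob at distance $D$. Alice changes her label to $1$ when $t$ is odd and $w'=\pi_A(w)$. Bob changes his to $1$ when $t$ is even and $w'=\pi_B(w)$. Deleting dependent columns does not change the range of $A$.

*The gap.* Suppose $w_k$ is even. The values $p_{t,w}=\mathbf 1\{w=w_t\}$ would make every residual at most $1$ in absolute value. The point $x_t=o_{w_t}$ realizes these values within $\xi$. So the optimum is at most $1+2\xi$, and a $(1+\xi)$-approximation has value at most $1+4\xi$.

Suppose instead that $w_k$ is odd, and that all of Alice's and Bob's residuals are at most $1+\theta$ in absolute value. Then

$$p_{0,1}\ge1-\theta,\qquad p_{t,w_t}\ge p_{t-1,w_{t-1}}-\theta,\qquad p_{k,w_k}\le\theta.$$

These force $\theta\ge1/(k+2)\ge5\xi$.

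*The simulation.* Suppose the protocol takes at most $Dk/4$ rounds. Group them into phases of $D$ rounds. All other agents have public inputs, and information needs $D$ rounds to travel between Alice and Bob. So the messages leaving Alice's node in a phase are determined by her input, the public coins, and the messages that left Bob's node in earlier phases. The same holds for Bob. They can therefore simulate the protocol with two messages per phase and $O(m^2\mathcal Bk)$ bits in total.

Alice then checks whether her output has all her residuals at most $1+4\xi$. If so, $\|Ax\|_\infty\le4$. She sends Bob the nearest point in a $\xi/3$-net of this ball, for the norm $\|A\cdot\|_\infty$. This takes $O(d\log(1/\xi))$ bits. Bob checks his residuals there against $1+13\xi/3$.

If $w_k$ is even, both checks pass with probability at least $2/3$. If $w_k$ is odd, they cannot both pass, because $14/3<5$.

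This solves pointer chasing with at most $k/2+4\le k-2$ messages and $O(m^2\mathcal B/\xi+\xi^{-4}\log q)$ bits. For large $C$, that contradicts the cited bound. Finally, $k/4\ge1/(25\xi)$. ∎

## APPENDIX B: PROOF OF THEOREM 1

### B.1 Sketch of the Proof

A stage computes $2T+1=O(\lambda\log^4N)$ averages. Theorem 1 therefore follows by induction from the next result.

**Proposition 1.** *Under Assumption 1, if the models are $\lambda$-similar at $(x,\Delta)$, then $x^+=\mathrm{Stage}(x,\Delta)$ satisfies $u(x^+)-u^\star\le\frac23\Delta$.*

Step 1 shows that the penalties have small regret and that their budgets control movement. Step 2 uses this to absorb the coupling term and bound the saddle-point gap. Step 3 converts that gap into a bound on $u$.

### B.2 Step 1: Regret and Movement of the Penalties

**Lemma 1.** *Let $\phi_1,\dots,\phi_J$ be profiles, with $J\le N$. Give $\mathbb R^J$ the norm $\|z\|=\inf\{s>0:\sum_j\phi_j(z_j/s)\le1\}$. Run penalties with profiles $\phi_j(\cdot/L)$ along any sequence $z^0=0,z^1,\dots,z^t$ in $\mathbb R^J$. Suppose every $V_j^t\le15N$, and put $\mathcal V=\sum_jV_j^t$.*

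*(a) For every $z\in\mathbb R^J$,*
$$\sum_{\tau=1}^t\sum_jF_j^\tau(z_j^\tau)(z_j-z_j^\tau)\le\sum_j\phi_j(z_j)+\frac52-\frac32\mathcal V.$$

*(b) For every $I\subseteq[t]$ and independent uniform signs $\zeta_\tau$,*
$$\Big(\mathbb E\Big\|\sum_{\tau\in I}\zeta_\tau(z^\tau-z^{\tau-1})\Big\|^2\Big)^{1/2}\le L^2(1+\mathcal V).$$

**Proof.** Fix a coordinate and drop its index. The functions $R$ and $H$ refer to the profile $\phi(\cdot/L)$. Write $R^\tau=R(w^\tau)$, $H^\tau=H(w^\tau)$ and $\theta_\tau=s^\tau-s^{\tau-1}$. Put $\Lambda=\log(V^t/V^0)$. Then $\Lambda\le\log(15N^2)$, so $1+4\Lambda\le L$.

*Part (a).* If $w^\tau>V^{\tau-1}$, then $|z^\tau|=R^\tau$, and

$$\frac{w^\tau-V^{\tau-1}}{|z^\tau|}=H^\tau\Big(1-\frac{V^{\tau-1}}{w^\tau}\Big)\le H(V^t)\log\frac{V^\tau}{V^{\tau-1}}.$$

The first two terms of (4) telescope. Hence

$$\Big|\sum_\tau F^\tau(z^\tau)\Big|\le(1+4\Lambda)H(V^t)\le LH(V^t).$$

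If $L|z|\le R(V^t)$, then $LH(V^t)|z|\le V^t$. Otherwise, convexity gives $H(V^t)\le\phi(z)/(L|z|)$. In both cases,

$$z\sum_\tau F^\tau(z^\tau)\le V^t+\phi(z).\tag{7}$$

Next, (4) gives

$$F^\tau(z^\tau)z^\tau=w^\tau(s^\tau)^2-H^{\tau-1}R^\tau s^{\tau-1}s^\tau+4(w^\tau-V^{\tau-1}).$$

By monotonicity, $w^{\tau-1}\le H^{\tau-1}R^\tau\le w^\tau$. Since $|s^{\tau-1}|,|s^\tau|\le1$, the first two terms on the right are at least

$$w^\tau s^\tau\theta_\tau-(w^\tau-w^{\tau-1})\ \ge\ \frac{w^\tau(s^\tau)^2-w^{\tau-1}(s^{\tau-1})^2}{2}+\frac{w^\tau\theta_\tau^2}{2}-\frac32(w^\tau-w^{\tau-1}).$$

By (3), $w^\tau\theta_\tau^2/2=4(V^\tau-w^\tau)$. Summing over $\tau$ gives

$$\sum_\tau F^\tau(z^\tau)z^\tau\ge4(V^t-V^0)-\frac32(w^t-w^0)\ge\frac52(V^t-V^0).\tag{8}$$

Subtract (8) from (7), sum over the coordinates, and use $\sum_jV_j^0\le1$.

*Part (b).* Since $\theta_\tau^2\le4$, we have $\log(1+\theta_\tau^2/8)\ge\theta_\tau^2/10$. So $\sum_\tau\theta_\tau^2\le10\Lambda$. Moreover,

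$$z^\tau-z^{\tau-1}=R^\tau\theta_\tau+(R^\tau-R^{\tau-1})s^{\tau-1}.$$

The triangle inequality and $(1+\sqrt{10\Lambda})^2\le\frac72(1+4\Lambda)$ now give

$$\Big(\sum_\tau(z^\tau-z^{\tau-1})^2\Big)^{1/2}\le(1+\sqrt{10\Lambda})R(V^t)\le2\sqrt L\,R(V^t).$$

Restore the index $j$. Let $S$ be the random sum in (b), and put

$$M=\max_j\frac{|S_j|}{2\sqrt L\,R_j(V_j^t)}.$$

Hoeffding's inequality gives $\Pr(M^2>s)\le2Ne^{-s/2}$. Therefore $\mathbb EM^2\le2+2\log(2N)\le L/4$.

Since $\phi_j(R_j(V_j^t)/L)=V_j^t$, we have $\sum_j\phi_j\big(S_j/(2L^{3/2}M)\big)\le\mathcal V$ whenever $M>0$. By convexity, $\|S\|\le2L^{3/2}M(1+\mathcal V)$. Taking second moments proves (b). ∎

### B.3 Step 2: The Saddle-Point Gap

Let $A$ have the retained $a_{ij}^\top$ as rows. Write $e(z)=\sum e_{ij}(z_{ij})$, and define

$$U(v)=\frac{u(x+v)-u(x)}{\Delta}=h(v)+e(Av),\qquad\mathcal L(v,\alpha)=h(v)+\langle\alpha,Av\rangle-e^*(\alpha).$$

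The point $v^\star=x^\star-x$ minimizes $U$, and $U^\star\triangleq U(v^\star)\ge-1$. Because $e$ is finite, there is $\alpha^\star\in\partial e(Av^\star)$ with $-A^\top\alpha^\star\in\partial h(v^\star)$. Thus

$$\mathcal L(v^\star,\alpha)\le U^\star\le\mathcal L(v,\alpha^\star)\qquad\text{for all }v,\alpha.\tag{9}$$

Taking $v=0$ shows that $e^*(\alpha^\star)\le1$.

Let $\|\cdot\|_i$ be the norm with unit ball $\{\psi_i\le\Delta\}$. Let $\|\cdot\|_\circ$ be the norm with unit ball $\{\sum\chi_{kj}(\alpha_{kj})\le1\}$. If $\|v\|_i\le1$, then (2) gives

$$\sum_{k,j}\varphi_{kj}(a_{kj}^\top v/\lambda)=\Phi_f(x;v/\lambda)/\Delta\le1.$$

So each $a_{kj}^\top v/\lambda$ is feasible in the definition of $\chi_{kj}$, and $\langle\alpha,Av\rangle/\lambda\le\sum\chi_{kj}(\alpha_{kj})+1$. By homogeneity,

$$|\langle\alpha,Av\rangle|\le2\lambda\|\alpha\|_\circ\|v\|_i\qquad\text{for all }\alpha,v,i.\tag{10}$$

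Let $\mathcal V_i^t$ be the sum of agent $i$'s primal budgets, and $\bar{\mathcal V}^t$ its average over $i$. Let $\mathcal V_\circ^t$ be the sum of all dual budgets.

**Lemma 2.** *For every $t\le T$, we have $\bar{\mathcal V}^t+\mathcal V_\circ^t\le9$. Moreover, whenever $e^*(\alpha)\le2$,*

$$\sum_{\tau=1}^t\big[\mathcal L(\bar v^\tau,\alpha)-\mathcal L(v^\star,\alpha^\tau)\big]\le\gamma\,(9-\bar{\mathcal V}^t-\mathcal V_\circ^t).\tag{11}$$

**Proof.** Both claims hold at $t=0$. Assume them at $t-1$.

By (3) and the constraint in (S.1), $\mathcal V_i^t\le\frac32(\mathcal V_i^{t-1}+1)$. So $\bar{\mathcal V}^t\le15$, and each primal budget is at most $15m\le15N$. By the constraint in (S.3), each dual budget is at most $\frac32\max\{9,2\}\le15$. Lemma 1 therefore applies at time $t$, both to each agent's primal penalties and to the family of all dual penalties.

Put $\tilde y^\tau=2y^{\tau-1}-y^{\tau-2}$. The summand in (11) is $\mathrm I_\tau+\mathrm{II}_\tau+\mathrm{III}_\tau$, where

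$$\begin{aligned}\mathrm I_\tau&=h(\bar v^\tau)-h(v^\star)+\langle\tilde y^\tau,\bar v^\tau-v^\star\rangle,\\ \mathrm{II}_\tau&=e^*(\alpha^\tau)-e^*(\alpha)+\langle\alpha-\alpha^\tau,A\bar v^\tau\rangle,\\ \mathrm{III}_\tau&=\langle y^\tau-\tilde y^\tau,\bar v^\tau-v^\star\rangle.\end{aligned}$$

*Primal terms.* By (2), $v^\star$ is feasible in (S.1). First-order optimality gives

$$h(v_i^\tau)-h(v^\star)+\langle\tilde y^\tau,v_i^\tau-v^\star\rangle\le\gamma\sum_j(P_{ij}^\tau)'(\tilde a_{ij}^\top v_i^\tau)\ \tilde a_{ij}^\top(v^\star-v_i^\tau).$$

Sum over $\tau$ and apply Lemma 1(a). Averaging over $i$ and using convexity of $h$ yields

$$\sum_\tau\mathrm I_\tau\le\gamma\big(\tfrac72-\tfrac32\bar{\mathcal V}^t\big).$$

*Dual terms.* We have $\sum\chi_{ij}(\alpha_{ij})\le e^*(\alpha)\le2$, so each $\alpha_{ij}$ is feasible in (S.3). The same argument yields

$$\sum_\tau\mathrm{II}_\tau\le\gamma\big(\tfrac92-\tfrac32\mathcal V_\circ^t\big).$$

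*Coupling terms.* Let $d_i^\tau=v_i^{\tau+1}-v_i^\tau$ for $1\le\tau<t$, and let $d_i^t=v^\star-v_i^t$. Define

$$S_i=\sum_{\tau=1}^t\zeta_\tau d_i^\tau,\qquad S_\circ=\sum_{\tau=1}^t\zeta_\tau(\alpha^\tau-\alpha^{\tau-1}).$$

Summation by parts, followed by (5), gives

$$\sum_\tau\mathrm{III}_\tau=-\frac1m\sum_i\sum_\tau\langle y^\tau-y^{\tau-1},d_i^\tau\rangle=-\frac1m\sum_i\mathbb E\langle S_\circ,AS_i\rangle.$$

Note that $\|d_i^t\|_i\le2$. By (10), Cauchy–Schwarz and Lemma 1(b),

$$\sum_\tau\mathrm{III}_\tau\le2\lambda L^2(1+\mathcal V_\circ^t)\big(L^2(1+\bar{\mathcal V}^t)+2\big)\le36\lambda L^4(1+\mathcal V_\circ^t)=\frac\gamma2(1+\mathcal V_\circ^t).$$

The three bounds add up to

$$\gamma\big(\tfrac{17}2-\tfrac32\bar{\mathcal V}^t-\mathcal V_\circ^t\big).\tag{12}$$

This proves (11), with $\gamma/2$ to spare. Now take $\alpha=\alpha^\star$. By (9), the left side of (11) is nonnegative. Hence $\bar{\mathcal V}^t+\mathcal V_\circ^t\le9$. ∎

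### B.4 Step 3: From the Gap to the Objective

Let $\hat v=\frac1T\sum_t\bar v^t$, so that $x^+=x+\hat v/2$. Whenever $e^*(\alpha)\le2$, (9), (11) and convexity give $\mathcal L(\hat v,\alpha)\le U^\star+\frac13$. Also $\mathcal L(0,\alpha)=-e^*(\alpha)$. Therefore

$$\mathcal L(\hat v/2,\alpha)\le\tfrac12U^\star+\tfrac16-\tfrac12e^*(\alpha)\qquad\text{if }e^*(\alpha)\le2.\tag{13}$$

Choose $\hat\alpha\in\partial e(A\hat v/2)$. Then $\mathcal L(\hat v/2,\hat\alpha)=U(\hat v/2)\ge U^\star$.

Suppose that $e^*(\hat\alpha)>2$. A closed convex function is continuous on any segment in its domain. So some $\alpha$ between $\alpha^\star$ and $\hat\alpha$ has $e^*(\alpha)=2$. By (9) and concavity in $\alpha$, it satisfies $\mathcal L(\hat v/2,\alpha)\ge U^\star$. Then (13) gives $U^\star\le-5/3$, which contradicts $U^\star\ge-1$.

So (13) applies to $\hat\alpha$, and

$$U(\hat v/2)-U^\star\le-\tfrac12U^\star+\tfrac16\le\tfrac23.$$

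This proves Proposition 1, and with it Theorem 1. ∎

## APPENDIX C: PROOF OF THEOREM 2

Put $\eta=\varepsilon/(400GB)$. The averages $\bar g$ and $\Delta y^t$ have local inputs $\sum_jg_{ij}a_{ij}$ and $m\Delta\sum_j\alpha_{ij}^ta_{ij}$, of norm at most $2G$. The average $\bar v^t$ has inputs of norm at most $B$.

Each agent rounds its input to the grid $s\mathbb Z^d$, with $s=\eta G/\sqrt d$ in the first two cases and $s=\eta B/\sqrt d$ in the third. The average of the rounded inputs lies in $(s/m)\mathbb Z^d$. After $O(\log(md/\eta)/\sqrt{1-\rho})$ Chebyshev steps, every agent is at distance less than $s/(2m)$ from that average and recovers it exactly by rounding. All agents thus get the same vector, within $\eta G$ or $\eta B$ of the true average.

Repeat Appendix B, with $\bar g$, $\bar v^t$ and $y^t$ still denoting the exact aggregates of the local variables. Only the two optimality inequalities change.

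- The linear term in (S.1) is off by at most $4\eta G/\Delta$, and $\|v_i^t-v^\star\|\le B$.
- The vector $\bar v^t$ in (S.3) is off by at most $\eta B$, and $\|A^\top(\alpha-\alpha^t)\|\le2G/\Delta$ on $\operatorname{dom}e^*$.

Since $T\le28\gamma$ and $\Delta\ge\varepsilon$, the total additional error is at most $6T\eta GB/\Delta\le\gamma/2$. The slack in (12) absorbs it, so Lemma 2 and Step 3 hold unchanged.

The agents form the output from their common approximations of $\bar v^t$, and project it onto $\operatorname{dom}r$. The result is within $\eta B/2$ of $x+\hat v/2$. As $u$ is $2G$-Lipschitz on $\operatorname{dom}r$, its gap is at most $\frac23\Delta+\eta GB\le\frac34\Delta$. Induction over the stages completes the proof. ∎

## APPENDIX D: PROOFS OF THE COROLLARIES

Throughout, $v^\star=x^\star-x$. Model terms that vanish identically are dropped.

### D.1 Corollary 1

Put $s=c+\sqrt{\beta/\mu}+\delta/\sqrt{\mu\varepsilon}$. Then $\omega(v/s)\le2\mu\|v\|^2+2\varepsilon$. Take

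$$\psi_i(v)=\frac{\Phi_{f_i}(x;v/s)+\mu\|v\|^2}{9\kappa}.$$

We have $\mu\|v^\star\|^2\le2\Delta$ and $\Phi_f(x;v^\star/s)\le\Delta$. By (6), $9\kappa\,\psi_i(v^\star)\le(\kappa+8)\Delta$. This is the membership in (2).

If $\psi_i(v)\le\Delta$, then (6) gives

$$\Phi_f(x;v/s)\le\kappa\,\Phi_{f_i}(x;v/s)+2\mu\|v\|^2+2\varepsilon\le20\kappa^2\Delta.$$

Dividing the argument by a further factor $20\kappa^2$ proves the inclusion. ∎

### D.2 Corollary 2

The distributional derivative $\ell''$ is a positive measure of mass at most $2G$, and

$$\ell(z+t)+\ell(z-t)-2\ell(z)=\int(|t|-|z-\theta|)_+\,\ell''(d\theta).$$

Let $\mathbb P_i$ be agent $i$'s empirical distribution and $\mathbb P$ the population distribution. Since $\|a\|\le1$,

$$\Phi_{f_i}(x;v)=\int\!\!\int_0^{\|v\|}\mathbb P_i\big(|a^\top v|-|a^\top x-b-\theta|>s\big)\,ds\ \ell''(d\theta).$$

The same formula holds for $F$ with $\mathbb P$. Each event is a fixed Boolean combination of four halfspaces in $\mathbb R^{d+1}$. So the growth function of this class satisfies $\mathcal S(2n)\le(2n+1)^{4(d+2)}$.

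We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). With a union bound over the agents, they imply that with probability at least $1-\nu$, every event $E$ in the class and every $i$ satisfy

$$\mathbb P(E)\le2\mathbb P_i(E)+\eta,\qquad\mathbb P_i(E)\le2\mathbb P(E)+\eta,\qquad\eta=\frac{4\log(8m\,\mathcal S(2n)/\nu)}{n}.$$

Integrating gives, for each $g\in\{f_1,\dots,f_m,f\}$,

$$\Phi_g\le2\Phi_F+2G\eta\|v\|,\qquad\Phi_F\le2\Phi_g+2G\eta\|v\|.\tag{14}$$

Thus (6) holds with $\kappa=4$, $\beta=0$ and $\delta=6G\eta$.

It remains to bound the asymmetry. Put $\Delta=\max\{u(x)-u^\star,\varepsilon\}$ and $q=3G\eta/\sqrt{\mu\varepsilon}$. Strong convexity gives $2G\eta\|v^\star\|\le q\Delta$. Apply (14), doubling, (14) again and (1), in that order:

$$\Phi_f(x;v^\star/c)\le2\Phi_F(x+v^\star/2;\,v^\star/2)+q\Delta\le(4+3q)\Delta.$$

So $c(4+3q)$ is an asymmetry constant, and Corollary 1 applies. ∎

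### D.3 Corollary 3

*Part (a).* For $p\ge2$, Clarkson's scalar inequality and Taylor's formula give

$$2|t|^p\le|z+t|^p+|z-t|^p-2|z|^p\le p(p-1)\,t^2(|z|+|t|)^{p-2}.\tag{15}$$

Both inequalities reverse for $1\le p\le2$. Hölder's and Minkowski's inequalities then give, for $p\ge2$,

$$2\|v\|_A^p\le\Phi_f(y;v)\le p(p-1)\|v\|_A^2\big(f(y)^{1/p}+\|v\|_A\big)^{p-2},\tag{16}$$

again with both inequalities reversed for $p\le2$.

Start from $\Delta_0=f(x^0)$, and run stages while $\Delta\ge\xi f(x)/2$. The test costs one more average per stage. Put $E=(2\Delta/\xi)^{1/p}$, so that $f(x)\le E^p$. Then $f(x+v^\star/2)\le E^p$ and $\|v^\star/2\|_A\le E$.

By (1) and the lower bound on $\Phi_f$, we have $\|v^\star\|_A\le2\theta E$. By the upper bound, $\|v\|_A\le\theta'E$ implies $\Phi_f(x;v)\le\Delta$. Here

$$(\theta,\theta')=\begin{cases}\big(\min\{1,\sqrt{\xi/(p-1)}\},\ \xi^{1/p}/4\big),&p\le2,\\ \big(\xi^{1/p},\ \sqrt\xi/(3p)\big),&p\ge2.\end{cases}$$

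Hence the models $\psi_i(v)=\Delta\big(\|A_iv\|_p/(2\sigma_1\theta E)\big)^p$ satisfy (2) with $\lambda=2\sigma\theta/\theta'$, which is the stated value.

Proposition 1 therefore applies at every stage. The loop stops after $O(\log(2\varrho/\xi))$ stages. At that point $f(x)-u^\star\le\xi f(x)/2$, so $f(x)\le(1+\xi)u^\star$.

*Part (b).* For $p\ge\log N$, the $\ell_p$ distortion is $O(\sigma)$. Apply (a) with relative accuracy $1$, starting from $p=2+\log N$. Double $p$ and restart from the last output, until a run has $p\ge2\log(2N)/\xi$. Each run has $\lambda=O(p\sigma)$. The first takes $O(\log N\log(2\varrho))$ stages.

Let $\Sigma_p=mf$ be the sum of the $p$-th powers of all absolute residuals, with minimum $\Sigma_p^\star$. If $\Sigma_p(x)\le2\Sigma_p^\star$, then

$$\Sigma_{2p}(x)\le\Sigma_p(x)^2\le4(\Sigma_p^\star)^2\le4N\,\Sigma_{2p}^\star.$$

So every later run takes $O(\log N)$ stages. The final point is within a factor $(2N)^{1/p}\le1+\xi$ of the $\ell_\infty$ optimum. Summing over the geometric sequence of values of $p$ gives the bound. ∎

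### D.4 Corollary 4

For $1<p<\infty$, the middle expression in (15) is within constant factors, depending only on $p$, of $t^2(|z|+|t|)^{p-2}$. This follows from Taylor's formula when $|t|\le|z|/2$, and from (15) or its reverse otherwise. Summing over samples gives a constant $C_p\ge1$ such that, for $0<\theta\le1$,

$$\Phi_f(x;\theta v)\le C_p\,\theta^{\min\{p,2\}}\,\Phi_f(x;v),\qquad\Phi_f(x;v)\le C_p\,\Phi_f(x+v/2;\,v/2).\tag{17}$$

The convexity assumptions give $\kappa_1\Phi_{f_i}\le\Phi_f\le\kappa_2\Phi_{f_i}$. Take $\psi_i=\kappa_1\Phi_{f_i}(x;\cdot)/C_p$.

The second inequality in (17), together with (1), gives $\psi_i(v^\star)\le\Delta$. If $\psi_i(v)\le\Delta$, then $\Phi_f(x;v)\le C_p(\kappa_2/\kappa_1)\Delta$. The first inequality in (17) now yields (2) with $\lambda=(C_p^2\kappa_2/\kappa_1)^{1/\min\{p,2\}}$. ∎
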